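# Doubly Sparse Regularized Latent Semantic Indexing: How Many Topics Can N Documents Have?

Claude

*Autonomous unpublished manuscript*

Regularized Latent Semantic Indexing (RLSI) replaces the orthogonality constraint of LSI with penalties. Orthogonality guarantees that N documents have at most N topics. In this paper we ask what remains of this guarantee when the ℓ₁ norm is imposed on both topics and document representations. We show that a local minimizer has at most (3ᴺ − 1)/2 nonzero topics, and that this number is attained. A global minimizer has O(N^{4/3} log N) nonzero topics, whatever the vocabulary size, the topic budget, and the regularization parameters. The general bound previously available is the number of entries of the term-document matrix. Our main result is that no linear or near-linear bound holds. For an absolute constant c > 0, there are word-count matrices with N documents on which every global minimizer has at least N^{1+c} nonzero topics, once the budget allows it. The proof combines a sharp volume inequality for the Laplace distribution, a low-rank imitation of that distribution, and a method for stacking optimal factorizations. The exact exponent remains open.

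Categories and Subject Descriptors: H.3 [**Information Storage and Retrieval**]: Content Analysis and Indexing

General Terms: Theory

Additional Key Words and Phrases: Topic Modeling, Regularization, Sparse Matrix Factorization, Overcompleteness, Vertex Index

## 1. INTRODUCTION

Non-probabilistic topic models approximate an M × N term-document matrix by the product of a term-topic matrix and a topic-document matrix. In LSI the factors are orthogonal, so the number of nonzero topics never exceeds the number N of documents. Wang et al. [2013] introduced RLSI, which controls the factors by penalties instead. They compared four regularization strategies and found that two of them give compact and readable topics. One of these puts the ℓ₁ norm on both factors. We call it *doubly sparse RLSI*.

The penalties can set whole topics to zero, so the parameter K is only a budget. It is natural to ask how much of a large budget the model can use. There is a good reason to guess N. Making each document its own topic fits the data exactly and gives the sparsest possible document representations. Moreover, if the two ℓ₁ norms of each topic are squared, N topics always suffice for optimality [Bach et al. 2008].

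For RLSI itself, the guess is wrong by a polynomial factor. Our contributions are as follows.

1) The largest number of nonzero topics at a local minimizer is exactly (3ᴺ − 1)/2.
2) Every global minimizer has O(N^{4/3} log N) nonzero topics.
3) On some matrices of positive integers, every global minimizer with a sufficient budget has at least N^{1+c} nonzero topics.

The third result concerns topics of very different sizes, since at most 2N topics of a global minimizer can have sizes within a factor of two of each other. We construct a group of topics that is uniquely optimal but spans polynomially fewer dimensions than it has members. A second, much weaker group then fits into the unused dimensions, and the process can be repeated.

Section 2 reviews related work and Section 3 formulates the problem. Sections 4 and 5 treat local and global minimizers. Section 6 discusses the limits of the results and Section 7 concludes. The proofs are in the Appendix.

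## 2. RELATED WORK

### 2.1. Size of Regularized Factorizations

Penalties that are homogeneous of degree two lead to convex problems when K is unrestricted. Squared ℓ₂ norms on both factors give the nuclear norm, and squared ℓ₁ norms give the entrywise ℓ₁ norm. In both cases min{M, N} components suffice [Bach et al. 2008]. For general penalties of this kind, MN components suffice [Haeffele and Vidal 2020]. Sparse coding with unit-norm atoms can use one atom per data point [Bach et al. 2008; Dorrell 2026].

With unsquared ℓ₁ norms, the induced penalty is the sum of the square roots of the ℓ₁ norms of the rank-one components [Papalexakis et al. 2013]. Cohen and Leplat [2024] developed this balancing principle in general and discussed its use for rank detection. They remarked that they knew of no representer theorem for such models. The Carathéodory theorem for p-convex hulls [Bastero et al. 1995] again gives the bound MN. We know of no published bound for this penalty that is independent of M, and of no superlinear lower bound.

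### 2.2. Geometric and Probabilistic Tools

Our upper bound uses the vertex index of Bezdek and Litvak [2007] and its estimate by Gluskin and Litvak [2012]. Adding a multiple of one component to another is a standard source of optimality conditions in dictionary learning [Gribonval and Schnass 2010; Dorrell 2026].

The lower bound borrows four further ideas. Covering a polytope by cross-polytopes to bound its volume goes back to Gluskin [1981]. The Laplace law is a Gaussian scale mixture [Andrews and Mallows 1974]. Matrices can be sparsified by random rounding [Achlioptas and McSherry 2007]. Finally, the contraction in Lemma A.6 is a form of the exact recovery condition of Tropp [2004].

## 3. DOUBLY SPARSE REGULARIZED LATENT SEMANTIC INDEXING

### 3.1. Problem Formulation

For a matrix, $\|\cdot\|_1$ denotes the sum of the absolute values of the entries. Given $D\in\mathbb R^{M\times N}$ and $\lambda_1,\lambda_2>0$, doubly sparse RLSI minimizes
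$$\|D-UV\|_F^2+\lambda_1\|U\|_1+\lambda_2\|V\|_1 \tag{1}$$
over $U\in\mathbb R^{M\times K}$ and $V\in\mathbb R^{K\times N}$. After dividing $D$ by $(\lambda_1\lambda_2/4)^{1/3}$ and rescaling $U$ and $V$, Eq. (1) becomes a constant multiple of
$$F(U,V)=\tfrac12\|D-UV\|_F^2+\|U\|_1+\|V\|_1. \tag{2}$$
We work with Eq. (2). Topic $k$ is *live* if $u_kw_k^T\ne0$, in the notation of Table I.

**Table I. Notation.**

| Symbol | Meaning |
|---|---|
| $u_k$ | Column $k$ of $U$ |
| $w_k$ | Row $k$ of $V$, as a vector in $\mathbb R^N$ |
| $s_k=\lVert u_k\rVert_1$ | Size of topic $k$ |
| $\gamma_m$ | ℓ₁ norm of row $m$ of $U$ |
| $U_T,\ V_T$ | Columns of $U$ and rows of $V$ for a set $T$ of topics |
| $S_T$ | $\sum_{k\in T}s_k$ |

### 3.2. Minimal Factorizations

The *cost* of a factorization $X=UV$ is $\|U\|_1+\|V\|_1$. Let $\Phi_K(X)$ be the least cost with $K$ topics, which is attained whenever it is finite, and let $\Phi(X)=\inf_K\Phi_K(X)$. Factorizations attaining these values are called *K-minimal* and *minimal*. A global minimizer of $F$ is a $K$-minimal factorization of its own product.

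Concatenating factorizations and rescaling factors give
$$\Phi(X+Y)\le\Phi(X)+\Phi(Y),\qquad \Phi(AB)\le2\sqrt{\|A\|_1\|B\|_1},\qquad \Phi_K(tX)=\sqrt t\,\Phi_K(X). \tag{3}$$
Rescaling a single topic shows that $K$-minimal factorizations and local minimizers of $F$ are *balanced*, meaning that $\|w_k\|_1=s_k$ for all $k$. A balanced factorization costs $2\sum_ks_k$.

## 4. NUMBER OF TOPICS AT LOCAL MINIMIZERS

For local minimizers the question has an exact answer.

**PROPOSITION 4.1.** *A local minimizer of $F$ has at most $(3^N-1)/2$ live topics. For $M=K=(3^N-1)/2$, some real matrix $D$ has a strict local minimizer at which all topics are live.*

The reason is that two topics with the same sign pattern over the documents can always be improved. The example also shows that local optimality conditions cannot yield a polynomial bound.

## 5. NUMBER OF TOPICS AT GLOBAL MINIMIZERS

### 5.1. Upper Bound

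**THEOREM 5.1.** *There is an absolute constant $C$ such that, for all $D$, $K$, $\lambda_1$, and $\lambda_2$, every global minimizer of Eq. (1) has at most $CN^{4/3}\log(2N)$ live topics.*

By transposition, $N$ can be replaced by $\min\{M,N\}$. The proof sorts the topics into bands by size. A band contains $O(\min\{N,d^{3/2}\})$ topics, where $d$ counts the singular values of $V$ within a polynomial factor of that size. The two estimates meet at $d=N^{2/3}$, which produces the exponent 4/3.

### 5.2. Lower Bound

**THEOREM 5.2.** *There is an absolute constant $c>0$ with the following property. For all sufficiently large $N$ and all $\lambda_1,\lambda_2>0$, there is an $M\times N$ matrix $D$ of positive integers, with $M\ge N^{1+c}$, such that for every $K\ge M$ every global minimizer of Eq. (1) has at least $M$ live topics.*

The proof gives $c=1/2000$, which we have not tried to optimize. It rests on the following notion.

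For a matrix $W$ with nonzero rows $w_k$, let $X(W)=\mathrm{diag}(\|w_k\|_1)\,W$. We call $W$ *rigid* if $(\mathrm{diag}(\|w_k\|_1),W)$ is the only minimal factorization of $X(W)$, up to order, signs, and zero topics. Rigidity is preserved by positive scaling and by inserting zero columns.

The first step finds rigid matrices with many more rows than their rank.

**PROPOSITION 5.3.** *For all large $n$, there is a rigid matrix with at least $n/2$ rows, $O(n^{19/15})$ columns, and rank $O(n^{1-1/720})$.*

The second step stacks rigid matrices without adding columns.

**PROPOSITION 5.4.** *Let $N$ be large. Let $W_1$ be rigid, with $N$ columns and rank at most $N/\ln^3N$. Let $W_2$ be rigid, with at most $\sqrt N/50$ columns. Then zero columns can be inserted into $W_2$ so that $\begin{bmatrix}W_1\\ \eta W_2\end{bmatrix}$ is rigid for all sufficiently small $\eta>0$.*

## 6. DISCUSSIONS

### 6.1. Dependence on the Magnitude of the Data

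The matrices in Theorem 5.2 must have very large norm. At a global minimizer of $F$, stationarity under scaling of $u_k$ gives $\langle D-UV,u_kw_k^T\rangle=s_k$. Deleting topic $k$ therefore changes $F$ by
$$\tfrac12\|u_k\|_2^2\|w_k\|_2^2-s_k\le\tfrac12s_k^4-s_k,$$
so every live topic has $s_k>1$. Also $2s_k\le F(0,0)$. By Lemma A.1, each dyadic band of sizes holds at most $2N$ topics. Hence there are at most $2N\log_2(1+\|D\|_F^2)$ live topics. Theorem 5.2 thus describes the worst case of the objective, and does not predict its behavior on ordinary collections.

### 6.2. The Remaining Gap

We have not determined the exponent. We conjecture that 4/3 is correct. It would follow, up to subpolynomial factors, if about $N^{1/3}$ rigid groups could be stacked, each with about $N$ members and rank about $N^{2/3}$. Both Proposition 5.3 and Proposition 5.4 would have to be strengthened to prove this.

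## 7. CONCLUSIONS

We have studied how many topics doubly sparse RLSI can use. The number is bounded independently of the vocabulary. Its maximum is $(3^N-1)/2$ at local minimizers, and lies between $N^{1+c}$ and $O(N^{4/3}\log N)$ at global minimizers. Thus a penalty that removes topics can also require polynomially more topics than there are documents. Future work includes finding the exact exponent and deciding whether a bound holds in terms of the rank of $D$ alone.

## APPENDIX

We first prove seven lemmas and then the results of Sections 4 and 5. Besides the Bernstein and Chernoff inequalities, we use four published facts.

- **(F1)** There is an absolute $C_0\ge1$ such that every $d$-dimensional normed space contains finitely many vectors, with norms summing to at most $C_0d^{3/2}$, whose convex hull contains the unit ball [Gluskin and Litvak 2012].
- **(F2)** An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by at least $t$, in a given direction, with probability at most $e^{-t^2/(2L^2)}$ [Boucheron et al. 2013].
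- **(F3)** If $x$ is a centered Gaussian vector and $\mathcal C$ is a symmetric convex set, then $\Pr(x-y\in\mathcal C)\le\Pr(x\in\mathcal C)$ for every $y$ [Anderson 1955].
- **(F4)** If balls are placed in bins independently, each with its own distribution, then $\Pr(\text{every bin has at most one ball})\le\prod_k\Pr(\text{bin }k\text{ has at most one ball})$ [Dubhashi and Ranjan 1998].

**LEMMA A.1.** *Every $M\times N$ matrix has a minimal factorization. In a minimal factorization, a set $T$ of topics of size at most $\tau$ satisfies $S_T\le\min\{M,N\}\,\tau$.*

PROOF. A balanced factorization with more than $MN$ live topics has a nontrivial relation $\sum_k\alpha_ku_kw_k^T=0$. Multiply both factors of topic $k$ by $\sqrt{1+t\alpha_k}$. The product is unchanged, and the cost is concave and nonnegative on the interval where all $1+t\alpha_k\ge0$. It is therefore minimized at a finite endpoint, where a topic vanishes. Hence $\Phi=\Phi_{MN}$.

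Next, $\|U_TV_T\|_1\le\tau S_T$. Factor $U_TV_T$ with an identity matrix on one side. Minimality and Eq. (3) give $2S_T\le2\sqrt{\min\{M,N\}\tau S_T}$. □

In Lemmas A.2–A.5, $n$ is large, $\varepsilon=n^{-1/120}$, and implied constants are absolute. Let $\mathcal U$ be the set of matrices $U$ with $n$ rows and $\|U\|_1\le2n$. For $1\le\Lambda\le\infty$, define
$$f_U^\Lambda(x)=\min_{\|v\|_\infty\le\Lambda}\ \|v\|_1+\varepsilon^{-1}\|x-Uv\|_1,\qquad f_U=f_U^\infty .$$
These functions are convex, even, and at most $\varepsilon^{-1}\|x\|_1$. They are $\varepsilon^{-1}$-Lipschitz in ℓ₁, and hence $L$-Lipschitz in ℓ₂ with $L=\sqrt n/\varepsilon$. Deleting columns of ℓ₁ norm at most $\varepsilon$ does not change them. When studying these functions, we may thus assume that $U$ has $K_0=\lfloor2n/\varepsilon\rfloor$ columns.

**LEMMA A.2.** *Let $x$ be a centered Gaussian vector in $\mathbb R^n$ with coordinate variances at most $2\ln^2n$ and covariance at most $\mu I$, where $1\le\mu\le\varepsilon^{-26}$. For $\Lambda=\mu\varepsilon^{-7}$ and all $U\in\mathcal U$,*
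$$0\le \mathbb Ef_U^\Lambda(x)-\mathbb Ef_U(x)\le2\varepsilon n.$$

PROOF. The first inequality is clear. Let $a=\mathbb Ef_U^\Lambda(x)\le2\varepsilon^{-1}n\ln n$. We may assume $a>\varepsilon n$.

Suppose $f_U(x)\le a-\varepsilon n$, and let $v$ attain $f_U(x)$. Form $v'$ by rounding toward zero to an integer each entry with $|v_k|>\Lambda$, and setting all other entries to zero. The vector $v-v'$ shows that $f_U^\Lambda(x-Uv')\le a-\varepsilon n$.

The vector $v'$ has at most $a/\Lambda$ nonzero entries, each at most $a$ in absolute value. There are thus $\exp(O(\varepsilon^6n\ln^2n/\mu))$ possibilities for it. For each fixed $v'$, (F3) and (F2) bound the probability of the last inequality by $\exp(-\varepsilon^4n/(2\mu))$. A union bound gives $\Pr(f_U(x)\le a-\varepsilon n)\le\varepsilon^3$. Therefore $\mathbb Ef_U(x)\ge(1-\varepsilon^3)(a-\varepsilon n)\ge a-2\varepsilon n$. □

**LEMMA A.3.** *For finite $\Lambda\ge1$, there is a set of $\exp(O(n\Lambda^2\varepsilon^{-5}\ln n))$ matrices such that every $U\in\mathcal U$ has a member $\hat U$ with $\sup_x|f_U^\Lambda(x)-f_{\hat U}^\Lambda(x)|=O(\varepsilon n)$.*

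PROOF. Let $\tau=\varepsilon^5/\Lambda^2$. Round each entry of $U$ to an adjacent multiple of $\tau$, independently and without bias. For sign vectors $y$ and $v$, the quantity $y^T(U-\hat U)v$ is a sum of independent centered terms bounded by $\tau$, with total variance at most $2n\tau$. Bernstein's inequality and a union bound over $2^{n+K_0}$ pairs show that, with probability at least 3/4,
$$\max_{\|v\|_\infty\le1}\|(U-\hat U)v\|_1=O\big(\sqrt{n\tau K_0}+\tau K_0\big)=O(n\varepsilon^2/\Lambda).$$
This gives the required approximation. Since $\mathbb E\|\hat U\|_1=\|U\|_1$, we also have $\|\hat U\|_1\le8n$ with probability at least 3/4. There are at most $(2nK_0+1)^{8n/\tau}$ such rounded matrices. □

Let $\xi\in\mathbb R^n$ have independent coordinates with the Laplace density $\frac12e^{-|t|}$.

**LEMMA A.4.** *There are $N'=O(n^{19/15})$ vectors $x_i\in\mathbb R^n$, spanning at most $2\varepsilon n$ dimensions, such that*
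$$\frac1{N'}\sum_if_U(x_i)=\mathbb Ef_U(\xi)+O(\varepsilon n)\quad\text{for all }U\in\mathcal U. \tag{4}$$

PROOF. We replace the law of $\xi$ in three steps. Each step changes all the expectations by $O(\varepsilon n)$.

*Step 1: few scale patterns.* Write $\xi=\rho\odot z$, an entrywise product. Here $z$ is standard Gaussian, and the $\rho_m$ are the lengths of independent standard Gaussian vectors in $\mathbb R^2$. The event $\|\rho\|_\infty>\ln n$ has superpolynomially small probability, and contributes $o(1)$ to our expectations by the Cauchy–Schwarz inequality. Outside this event, Lemma A.2 applies conditionally on $\rho$, with $\Lambda=\varepsilon^{-7}\ln^2n$.

Draw $b=\lceil\varepsilon^{-24}\rceil$ independent copies $\rho^1,\dots,\rho^b$. The average of $\mathbb E_zf_{\hat U}^\Lambda(\rho^g\odot z)$ over $g$ is an $(L/\sqrt b)$-Lipschitz function of the underlying Gaussians. It deviates from its mean by $\varepsilon n$ with probability at most $2\exp(-n\varepsilon^{-20}/2)$. The set in Lemma A.3 has $\exp(O(n\varepsilon^{-19}\ln^5n))$ members. We can therefore fix patterns with all $\|\rho^g\|_\infty\le\ln n$ and replace $\xi$ by $\rho^g\odot z$, where $g$ is uniform.

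*Step 2: low rank.* Let $h=\lfloor\varepsilon^{25}n\rfloor$. Let $\Theta\in\mathbb R^{n\times h}$ have independent $N(0,1/h)$ entries, and let $a\in\mathbb R^h$ be standard Gaussian. With probability tending to one, $\|\Theta\|_{op}^2\le9n/h$ and all rows of $\Theta$ have squared length at most 2. For such $\Theta$, Lemma A.2 applies to each of $\rho^g\odot\Theta a$ and $\rho^g\odot z$, with $\mu=\varepsilon^{-26}$ and $\Lambda=\varepsilon^{-33}$.

When $\Theta$ is random, $\Theta a$ has the law of $(\|a\|_2/\sqrt h)z$. Hence the mean over $\Theta$ of $\mathbb E_{g,a}f_{\hat U}^\Lambda(\rho^g\odot\Theta a)$ differs from $\mathbb E_{g,z}f_{\hat U}^\Lambda(\rho^g\odot z)$ by $O(\varepsilon^{-1}n\ln n/\sqrt h)=O(\varepsilon n)$. The former quantity is $(L\ln n)$-Lipschitz in $\Theta$ for the Frobenius norm. It deviates by $\varepsilon n$ with probability at most
$$2\exp\!\big(-\varepsilon^4nh/(2\ln^2n)\big)\le\exp(-n\varepsilon^{-90}).$$
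The set in Lemma A.3 now has $\exp(O(n\varepsilon^{-71}\ln n))$ members. So we can fix $\Theta$ and replace $z$ by $\Theta a$.

*Step 3: finitely many documents.* Take $\lceil n\varepsilon^{-8}\rceil$ independent samples of $\rho^g\odot\Theta a$ for each $g$. These are the $x_i$. Their number $N'$ is of order $n\varepsilon^{-32}=n^{19/15}$, and they span at most $bh\le2\varepsilon n$ dimensions.

For fixed $U$, the sample average of $f_U$ is $L\sqrt{\mu/N'}$-Lipschitz in the sampled Gaussians. It deviates by $\varepsilon n$ with probability at most $2\exp(-n^2\varepsilon^{-2}/2)$. Take a union bound over the $\exp(O(n^2\varepsilon^{-1}\ln n))$ members of $\mathcal U$ with entries in $n^{-3}\mathbb Z$. These include the identity, for which $f_I=\|\cdot\|_1$, so the average of $\|x_i\|_1$ is $O(n)$. Rounding any $U$ toward zero onto this grid changes $f_U(x)$ by at most $\varepsilon^{-2}n^{-2}\|x\|_1$. Eq. (4) follows. □

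**LEMMA A.5.** *Suppose the $x_i$ satisfy Eq. (4). Let $X=[x_1,\dots,x_{N'}]/N'$ and $\delta=\varepsilon^{1/6}$. After reordering, changing signs, and adding zero topics, every minimal factorization of $X$ satisfies*
$$\|U-[I,0]\|_1=O(\delta n).$$

PROOF. Let $S=\|U\|_1=\|V\|_1$. Eq. (4) for the identity gives $\|X\|_1=n+O(\varepsilon n)$. Comparison with the factorization $(I,X)$ gives $S\le n+O(\varepsilon n)$, so $U\in\mathcal U$. The average of $f_U(x_i)$ is at most $\|V\|_1$. Hence
$$\mathbb Ef_U(\xi)\le n+O(\varepsilon n). \tag{5}$$

*A volume inequality.* The function $f_U$ is a norm. Its unit ball $P$ is the symmetric convex hull of the columns of $\tilde U=[U,\varepsilon I]$. This ball is covered by the symmetric convex hulls of sets $J$ of $n$ columns. Therefore
$$\mathbb E\,e^{\|\xi\|_1-f_U(\xi)}=\frac{n!}{2^n}\mathrm{vol}(P)\le\sum_{|J|=n}|\det\tilde U_J|\le\sum_{\pi\text{ injective}}\ \prod_m|\tilde u_{m\pi(m)}|.$$
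Put $\tilde\gamma_m=\gamma_m+\varepsilon$, and place ball $m$ in bin $k$ with probability $p_{mk}=|\tilde u_{mk}|/\tilde\gamma_m$. The last sum equals $\prod_m\tilde\gamma_m$ times the probability that no two balls share a bin.

Let $\nu_k=\sum_mp_{mk}-\max_mp_{mk}$. Greedy balancing splits the balls into two sets, each with $\sum p_{mk}\ge\nu_k/2$. Thus bin $k$ has at most one ball with probability at most
$$1-(1-e^{-\nu_k/2})^2\le\exp(-c_1\min\{\nu_k^2,\nu_k\}),$$
for an absolute $c_1>0$. Combine this with (F4), Jensen's inequality, Eq. (5), and $\sum_m(\tilde\gamma_m-1)\le O(\varepsilon n)$. We obtain
$$\sum_m(\tilde\gamma_m-1-\ln\tilde\gamma_m)+c_1\sum_k\min\{\nu_k^2,\nu_k\}=O(\varepsilon n). \tag{6}$$
All terms are nonnegative. The Cauchy–Schwarz inequality gives $\sum_m|\tilde\gamma_m-1|=O(\sqrt\varepsilon\,n)$.

*Topics concentrate on single terms.* Let $\omega_k=s_k-\max_m|u_{mk}|$. Over the columns of $U$, we have $\sum_k|\omega_k-\nu_k|\le\sum_m|\tilde\gamma_m-1|$. Topics of size at most $\delta^2$ have total size at most $\delta^2n$ by Lemma A.1. There are at most $2n/\delta^2$ other topics. By Eq. (6) and Cauchy–Schwarz, their $\nu_k$ sum to $O(\varepsilon n+\sqrt\varepsilon\,n/\delta)$. Hence $\sum_k\omega_k=O(\delta^2n)$.

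*Most terms have one main topic.* Assign each topic to a row containing its largest entry in absolute value. Write $U=U'+U''$, where $U'$ retains only these entries. Let $a_m$ be the total size of the topics assigned to row $m$, and let $b_m$ be the largest size among them. Row $m$ of $U'V$ has ℓ₁ norm at most $a_mb_m$. Eq. (3) gives
$$2S\le2\sum_m\sqrt{a_mb_m}+2\sqrt{\|U''\|_1S}\le S+\sum_mb_m+O(\delta n).$$
So all topics other than the largest one of each row have total size $O(\delta n)$.

Put the largest topic of row $m$ in column $m$, with $u_{mm}\ge0$, using a zero topic if there is none. The off-diagonal entries of $U$ then have total absolute value $O(\delta n)$. The bound on $\sum_m|\tilde\gamma_m-1|$ controls the diagonal entries. □

**LEMMA A.6.** *Let $N$ be large and let $H\subset\mathbb R^N$ be a subspace of dimension at most $N/\ln^3N$. There are a set $G$ of at least $\sqrt N/50$ coordinates and a linear ℓ₁-contraction $Q:\mathbb R^N\to\mathbb R^G$ that vanishes on $H$ and fixes every vector supported on $G$.*

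PROOF. Let $\Pi$ be the orthogonal projection onto $H$. At least $N/2$ indices satisfy $\Pi_{ii}\le2/\ln^3N$. Include each of these in $G$ independently with probability $1/(20\sqrt N)$.

For every $j$, the sum $\sum_{i\in G}|\Pi_{ij}|$ has mean at most 1/20, and its terms are at most $\sqrt2\ln^{-3/2}N$. By Chernoff's inequality, it exceeds 1/2 with probability $o(1/N)$. So we can fix $G$ with $|G|\ge\sqrt N/50$ for which all these sums are at most 1/2. Set
$$Q=(I-\Pi_{G,G})^{-1}(I-\Pi)_{G,\cdot}\,.$$
Then $Q$ vanishes on $H$, and $Qe_j=e_j$ for $j\in G$. The inverse has ℓ₁ operator norm at most 2, so $\|Qe_j\|_1\le1$ for $j\notin G$. □

**LEMMA A.7.** *Let $W_1$ be rigid with $K_1$ rows and $N$ columns, and let $X_1=X(W_1)$. Fix a matrix $X_2$ with $N$ columns and an integer $K\ge K_1+N$. For all sufficiently small $\eta>0$, every $K$-minimal factorization of $\begin{bmatrix}X_1\\ \eta X_2\end{bmatrix}$ can be ordered as*
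$$\begin{bmatrix}U_{11}&0\\U_{21}&U_{22}\end{bmatrix}\begin{bmatrix}V_1\\V_2\end{bmatrix},$$
*where $U_{11}$ is an invertible $K_1\times K_1$ matrix.*

PROOF. Suppose this fails along a sequence $\eta\to0$. The costs are at most $\Phi(X_1)+2\sqrt{\eta N\|X_2\|_1}$, so a subsequence of the factorizations converges. The limit factors $\begin{bmatrix}X_1\\0\end{bmatrix}$ at cost at most $\Phi(X_1)$. By rigidity, after reordering, $U_{11}$ tends to an invertible diagonal matrix, while $U_{21}$ and $V_2$ tend to zero.

Let $U_{12}$ be the upper right block and put $A=U_{11}^{-1}U_{12}$. Replace $U_{12}$ by 0, $U_{22}$ by $U_{22}-U_{21}A$, and $V_1$ by $V_1+AV_2$. The product is unchanged. The cost changes by at most
$$-\|U_{12}\|_1+(\|U_{21}\|_1+\|V_2\|_1)\|A\|_1=-(1-o(1))\|U_{12}\|_1.$$
Hence $U_{12}=0$ eventually, a contradiction. □

**PROOF OF PROPOSITION 4.1.** Suppose two live topics $j$ and $k$ satisfy $\mathrm{sign}(w_j)=\mathrm{sign}(w_k)$, possibly after a sign change, and assume $s_j\le s_k$. For small $t>0$, replace $w_j$ by $w_j-tw_k$ and $u_k$ by $u_k+tu_j$, and then rebalance. This small perturbation preserves the product. The two topics now cost at most
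$$2\sqrt{s_j(s_j-ts_k)}+2\sqrt{s_k(s_k+ts_j)}<2s_j+2s_k+t(s_j-s_k),$$
which contradicts local minimality. There are $(3^N-1)/2$ nonzero sign patterns up to negation, so the bound follows.

For the example, list representatives $p_m\in\{0,\pm1\}^N$ of these patterns. Put $r_m=\|p_m\|_2$ and $q_m=p_m/r_m$. Let row $m$ of $D$ be $(1+r_m)q_m$, and take $U=\mathrm{diag}(r_m)$ and $w_m=q_m$.

Row $m$ of the residual is $q_m$. The derivative of the loss in an off-diagonal entry $u_{mk}$ is $-\langle q_m,q_k\rangle$, which has absolute value less than one. Its derivative in each zero entry of $V$ is zero. Near $(U,V)$, resetting all these entries to zero therefore strictly decreases $F$, unless they are already zero.

With these entries zero, $F$ separates by rows. Write $w_m=\alpha q_m+y$ with $y\perp q_m$, and $u=u_{mm}$. Near the given point, row $m$ contributes
$$\tfrac12(1+r_m-u\alpha)^2+\tfrac12u^2\|y\|_2^2+u+r_m\alpha .$$
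The gradient vanishes at $(u,\alpha,y)=(r_m,1,0)$. The Hessian there has the positive definite blocks $\begin{bmatrix}1&r_m-1\\r_m-1&r_m^2\end{bmatrix}$ and $r_m^2I$. □

**PROOF OF THEOREM 5.1.** It suffices to prove the bound for minimal factorizations. Indeed, once $K$ exceeds that bound, we have $\Phi_K=\Phi$, so every global minimizer is minimal for its product. For smaller $K$ there is nothing to prove.

Take a minimal factorization $X=UV$ whose $K$ topics are all live, and put $\Gamma=100C_0\sqrt K N^{3/2}$. For $\tau$ an integer power of two, let $T=\{k:\tau/2<s_k\le\tau\}$. Lemma A.1 gives $|T|\le2N$.

Use the right singular vectors of $V$ to decompose $\mathbb R^N=H\oplus E\oplus E'$. The three subspaces correspond to singular values above $\Gamma\tau$, in $(\tau/\Gamma,\Gamma\tau]$, and at most $\tau/\Gamma$. Let $d=\dim E$. We claim that
$$|T|\le16C_0d^{3/2}. \tag{7}$$

For $j\in T$, the component $r_j$ of $w_j$ in $E'$ satisfies $\|r_j\|_1\le\sqrt N\tau/\Gamma\le s_j/25$. Give $E$ the quotient norm $y\mapsto\min_{h\in H}\|y+h\|_1$. In this norm, the component of $w_j$ in $E$ has length at most $2\tau$. Apply (F1), and lift the resulting vectors to vectors $z_l\in E\oplus H$ with $\sum_l\|z_l\|_1\le C_0d^{3/2}$. Then
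$$w_j=2\tau\sum_la_{jl}z_l+h_j+r_j,\qquad\sum_l|a_{jl}|\le1,\quad h_j\in H.$$
The triangle inequality gives $\|h_j\|_1\le4C_0\tau N^{3/2}$. By the definition of $H$, we can write $h_j=V^Tb_j$ with
$$\|b_j\|_1\le\sqrt K\,\|h_j\|_2/(\Gamma\tau)\le1/25.$$

In matrix form, $V_T=2\tau AZ+B_1V_T+B_2V_{T^c}+R$. Hence
$$X=(U_{T^c}+U_TB_2)V_{T^c}+(U_TB_1)V_T+U_TR+(U_TA)(2\tau Z).$$
Use the displayed factorization for the first term and Eq. (3) for the others:
$$\Phi(X)\le\Big(\Phi(X)-2S_T+\frac{S_T}{25}\Big)+\frac{2S_T}5+\frac{2S_T}5+2\sqrt{2C_0\tau d^{3/2}S_T}.$$
Thus $S_T\le8C_0\tau d^{3/2}$, which proves Eq. (7), including the case $d=0$.

Combining the two bounds gives $|T|\le(2N)^{1/3}(16C_0)^{2/3}d$. Each of the at most $N$ nonzero singular values is counted in $d$ for at most $2\log_2\Gamma+1$ values of $\tau$. Summing over $\tau$ gives $K=O(N^{4/3}\log(2KN))$, and hence $K=O(N^{4/3}\log(2N))$. □

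**PROOF OF PROPOSITION 5.3.** Start with the matrix $X$ from Lemmas A.4 and A.5.

*Breaking ties.* The function $t\mapsto\Phi(\mathrm{diag}(t)X)$ is concave on the positive orthant. Indeed, it is the infimum of the affine functions $\sum_mt_m\gamma_m+\|V\|_1$ over factorizations of $X$. Choose a point of differentiability $t\in[1,1+\varepsilon^2]^n$, and replace $X$ by $\mathrm{diag}(t)X$. This preserves the rank and Eq. (4). Each minimal factorization supplies a supergradient, so all minimal factorizations now have the same row norms $\gamma_m$.

By the proof of Theorem 5.1, minimal factorizations have boundedly many live topics. They therefore form a compact set after padding to a fixed width. Choose one that minimizes $\sum_k\|u_k\|_2$, and order it as in Lemma A.5.

*A subset of low rank.* Let $T$ consist of the indices $m\le n$ for which both row $m$ and column $m$ of $U-[I,0]$ have ℓ₁ norm at most 1/10. Then $|T|=n-O(\delta n)\ge n/2$.

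Suppose $m\in T$ and $u_{mj}\ne0$ with $j\ne m$. For small $\theta$ with the sign of $u_{mj}$, replace $u_j$ by $u_j-\theta u_m$ and $w_m$ by $w_m+\theta w_j$. The product is unchanged, and the cost changes by at most $|\theta|(s_j-0.8)$. Hence $s_j\ge0.8$.

By Lemma A.5, the rows in $T$ therefore use only $O(\delta n)$ topics outside $T$. The $T\times T$ submatrix of $U$ is strictly diagonally dominant, and thus invertible. Consequently, the rows of $V_T$ lie in the span of the rows of $X$ and $O(\delta n)$ further vectors. So
$$\mathrm{rank}\,V_T=O(\delta n)=O(n^{1-1/720}).$$

*Rigidity.* We show that $W=V_T$ is rigid. Let $s=(s_k)_{k\in T}$ and $B=U_T\,\mathrm{diag}(s)^{-1}$. The columns $b_k$ of $B$ have unit ℓ₁ norm. By diagonal dominance, both $B$ and its entrywise absolute value $|B|$ have independent columns.

Let $(U',V')$ be any minimal factorization of $X(W)$, and let $\gamma'$ be the vector of ℓ₁ norms of the rows of $U'$. Its cost is at most $2S_T$. Replace $(U_T,V_T)$ by $(BU',V')$ in the factorization of $X$. Since $\|BU'\|_1\le\|U'\|_1$, the result is again minimal, and equality must hold. Thus $|BU'|=|B||U'|$.

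All minimal factorizations of $X$ have the same row norms, so $|B|\gamma'=|B|s$. Hence $\gamma'=s$, and
$$\sum_j\|Bu'_j\|_2\le\sum_{k\in T}\gamma'_k\|b_k\|_2=\sum_{k\in T}\|u_k\|_2 .$$
Our choice of $(U,V)$ forces equality. Since the $b_k$ are independent, each $u'_j$ has at most one nonzero entry.

The topics serving row $k$ thus have sizes with $\sum_js'_j=s_k$. That row of $X(W)$ has ℓ₁ norm $s_k^2$, so $\sum_j(s'_j)^2\ge s_k^2$. Exactly one of these topics is therefore live, and it equals $\pm(s_ke_k,w_k)$. □

**PROOF OF PROPOSITION 5.4.** Apply Lemma A.6 to the row space $H$ of $W_1$, and place the columns of $W_2$ inside $G$. Write $X_i=X(W_i)$. By Theorem 5.1 and its proof, all minimal factorizations of $\begin{bmatrix}X_1\\ \eta^2X_2\end{bmatrix}$ fit within one fixed budget $K$. For small $\eta$, they therefore have the form in Lemma A.7.

The rows of $V_1=U_{11}^{-1}X_1$ lie in $H$. Applying $Q$ to the lower rows of the product gives $\eta^2X_2=U_{22}(V_2Q^T)$, where we identify $\mathbb R^G$ with a coordinate subspace. Since $Q$ is a contraction, the total cost is at least
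$$\Phi(X_1)+\Phi(\eta^2X_2)+\|U_{21}\|_1 .$$
By subadditivity, it is at most the sum of the first two terms. Hence $U_{21}=0$, and $(U_{11},V_1)$ and $(U_{22},V_2)$ are minimal factorizations of $X_1$ and $\eta^2X_2$. Rigidity of $W_1$ and $\eta W_2$ completes the proof. □

**PROOF OF THEOREM 5.2.** *Stacking.* Let $N_0=\lfloor N/2\rfloor$ and $n=\lfloor N_0^{3/8}\rfloor$. The matrix in Proposition 5.3 has $O(N_0^{19/40})$ columns, which is less than $\sqrt{N_0}/50$ for large $N$. Pad one copy to $N_0$ columns. Add further copies by Proposition 5.4 as long as the rank is at most $N_0/\ln^3N_0$.

Each copy adds at least $n/2$ rows and raises the rank by $O(n^{1-1/720})$. We obtain a rigid matrix $W$ whose number of rows satisfies, for large $N$,
$$M_0=\Omega\big(N_0^{1+1/1920}/\ln^3N_0\big),\qquad\text{and hence}\qquad M_0\ge N^{1+1/2000}.$$
For $X=X(W)$, rigidity gives $\Phi_{M_0-1}(2X)>\Phi(2X)$.

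*Positive entries.* Let $Y=[X,-X]$, with a zero column appended if $N$ is odd. Fix $a>\max_{m,i}|y_{mi}|$, put $M=M_0+1$, and define
$$Y_\beta=\begin{bmatrix}\beta\mathbf 1^T\\ Y+a\mathbf 1\mathbf 1^T\end{bmatrix}.$$
Use one topic for the constant part and $M_0$ topics for $Y$. As $\beta\to\infty$,
$$\Phi_M(Y_\beta)\le2\sqrt{(\beta+M_0a)N}+\Phi(2X)=2\sqrt{\beta N}+\Phi(2X)+o(1).$$

A single nonzero row is rigid, by the argument at the end of the proof of Proposition 5.3. So Lemma A.7 applies to $Y_\beta/\beta$ with $K=M_0\ge N+1$. For large $\beta$, the first row of an $M_0$-minimal factorization uses a single topic, with $w_1$ proportional to $\mathbf 1$. This topic costs at least $2\sqrt{\beta N}$.

Subtracting the second block of $N_0$ coordinates from the first is an ℓ₁-contraction. It annihilates $\mathbf 1$ and maps the lower rows of $Y_\beta$ to $2X$. The other topics therefore cost at least $\Phi_{M_0-1}(2X)$. We can thus fix $\beta$ such that
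$$\Phi_{M-1}(Y_\beta)>\Phi_M(Y_\beta). \tag{8}$$

*Quadratic loss and integer entries.* Let $D$ be the entrywise ceiling of $(\lambda_1\lambda_2/4)^{1/3}\,tY_\beta$. In the normalization of Eq. (2), this matrix is $tY_\beta+O(1)$ as $t\to\infty$, with everything else fixed. For every $K\ge M$, the minimum of $F$ is then at most $\sqrt t\,\Phi_M(Y_\beta)+O(1)$.

Suppose that, along a sequence $t\to\infty$, some such $K$ admits a global minimizer with fewer than $M$ live topics. Keep $M-1$ topics, including all live ones, and divide both factors by $\sqrt t$. The resulting factors are bounded. Their products converge to $Y_\beta$, because the loss is $O(\sqrt t)$. A limit point factors $Y_\beta$ with $M-1$ topics at cost at most $\Phi_M(Y_\beta)$, contradicting Eq. (8). Every sufficiently large $t$ therefore gives the required matrix. □
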